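# Minimax High-Probability Last-Iterate Convergence for Uncoupled Learning in Matrix Games with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Two players repeatedly play an unknown zero-sum matrix game with $K$ actions in total. Each sees only its own action and one noisy loss per round, and the strategies played must be close to equilibrium in every round. The best known high-probability guarantee for this problem is $\tilde{\mathcal O}(t^{-1/4})$. We give an uncoupled algorithm, without shared randomness, whose exploitability gap is $\mathcal O(K\log^2(Kt/\delta)/\sqrt t)$ for all $t$ simultaneously with probability $1-\delta$. We also prove that the factor $K$ is necessary: in square games, every uncoupled algorithm has gap $\Omega(K/\sqrt{t\log K})$ in some round with constant probability. The optimal anytime guarantee of order $t^{-1/2}$ is therefore $\tilde\Theta(K/\sqrt t)$. Since $\tilde{\mathcal O}(\sqrt{K/t})$ is attainable when actions are observed, hiding the opponent's action costs a factor $\sqrt K$ and no power of $t$.

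## 1 Introduction

Self-play is a standard way to find a Nash equilibrium of a two-player zero-sum game. When both players minimize regret, their average strategies approach equilibrium, but the strategies they actually play may remain exploitable. A last-iterate guarantee controls the played strategies. Under bandit feedback this restricts exploration, because every experiment must itself use nearly optimal strategies.

For uncoupled players, who do not see each other's actions, Cai et al. (2023) obtained the high-probability rate $\tilde{\mathcal O}(t^{-1/8})$, and Cai et al. (2025) improved it to $\tilde{\mathcal O}(t^{-1/5})$. Fiegel et al. (2026) reached $\tilde{\mathcal O}(t^{-1/4})$ with log-barrier regularization. Anonymous (2027) obtained the same rate with a fixed regularization coefficient and a moving anchor. That paper also proved an $\Omega(T^{-1/2})$ lower bound and left the gap open. The rate $t^{-1/2}$ is known when actions are observed (Hait et al., 2026), and the optimal bound there is $\tilde\Theta(\sqrt{K/t})$ (Zhang, 2026a). This leaves the question: *What is the best anytime guarantee for uncoupled players, in both the number of rounds and the number of actions?* Our contributions are as follows.

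- We give an uncoupled algorithm with the anytime high-probability rate $\tilde{\mathcal O}(K/\sqrt t)$ in every matrix game (Theorem 3.9). It works in the information model of Anonymous (2027) and closes the gap left there.
- We prove an anytime lower bound $\tilde\Omega(K/\sqrt t)$ for all uncoupled algorithms, including those that signal through their play or share a seed (Theorem 3.12). It separates hidden from observed actions by a factor $\sqrt K$.
- The upper bound comes from a procedure that halves the gap using $\tilde{\mathcal O}(K)$ noisy measurements of nearly optimal profiles. The lower bound combines a communication inequality with a determinant identity for Gaussian matrices.

## 2 Preliminary and Algorithms

We write $\|\cdot\|$ for the Euclidean or operator norm and $e_i$ for a basis vector. Vector inequalities hold coordinatewise. The letters $C,c$ denote positive universal constants.

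**Matrix Games.** The mean loss matrix is $A\in[0,1]^{m\times n}$, its value is $v^\star$, and $K=m+n$. The exploitability gap of a profile $w=(\mu,\nu)\in\Delta_m\times\Delta_n$ is
$$\mathrm{EG}(w)=\Big(\max_j(A^\top\mu)_j-v^\star\Big)+\Big(v^\star-\min_i(A\nu)_i\Big).$$
Both terms are nonnegative. A strategy is *$\varepsilon$-optimal* if its term is at most $\varepsilon$.

**Uncoupled Bandit Learning.** We use the model of Anonymous (2027, Section 3.4). In round $t\ge1$ the players independently draw $a_t\sim\mu_t$ and $b_t\sim\nu_t$. Both observe a loss $\ell_t\in[0,1]$, drawn from a fixed law with mean $A_{a_tb_t}$. The strategy $\mu_t$ depends only on the min-player's seed and $(a_s,\ell_s)_{s<t}$. Likewise, $\nu_t$ depends only on the max-player's seed and $(b_s,\ell_s)_{s<t}$. Our algorithm uses independent seeds, while our lower bound allows correlated ones.

**Slacks and Anchors.** Let $J=\begin{pmatrix}0&A\\-A^\top&0\end{pmatrix}$. Let $\mathcal G\subset\mathbb R^K$ consist of the vectors $g$ that are constant on each player's block, with values $g_1,g_2$. The *slack* of $(w,g)$ is $\sigma=Jw+g$, and $\langle w,\sigma\rangle=g_1+g_2$. If $\sigma\ge0$, then $g_1\ge-\min_i(A\nu)_i$ and $g_2\ge\max_j(A^\top\mu)_j$. Hence
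$$\sigma\ge0\quad\Longrightarrow\quad \mathrm{EG}(w)\le g_1+g_2,\qquad v^\star\le g_2\le v^\star+g_1+g_2.\tag{1}$$
We call $(w,g)$ an *$\varepsilon$-anchor* if
$$g_1+g_2=\varepsilon,\qquad \sigma_i\ge\frac{\varepsilon}{20},\qquad w_i\sigma_i\ge\frac{\varepsilon}{20K}\qquad(i\in[K]).$$
This is a wide neighborhood of the log-barrier central path (Wright, 1997).

**Links.** At accuracy $\varepsilon$, a player is *free* if all its pure strategies are $2\varepsilon$-optimal. A *link* for the min-player consists of $2\varepsilon$-optimal strategies $\mu^1,\mu^2,\mu^3,\nu^\circ$ and a column $j$ with $\nu^\circ_j>0$, such that
$$\max_l(A^\top\mu^l)_j-\min_l(A^\top\mu^l)_j\ \ge\ 10^{-4}\varepsilon\big/\sqrt{\nu^\circ_j}.\tag{2}$$
Links for the max-player are symmetric. A linked player can send bits through the losses. A free player can follow a schedule of pure actions known to its opponent, and so has nothing to send.

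**Anchored Probing.** The algorithm runs in epochs with $\varepsilon=4,2,1,\dots$ and maintains this invariant:

> Both players hold the same $\varepsilon$-anchor. For each player, they hold either the same link or a correct declaration that this player is free.

An epoch uses the parameters
$$L=\Big\lceil C_1\log\frac{8K}{\varepsilon\delta}\Big\rceil,\qquad \zeta=\frac{c_2}{L},\qquad B=\Big\lceil\frac{K}{\zeta^2\varepsilon^2}\Big\rceil,\qquad N=\lceil C_3KL\rceil .$$
We choose $c_2$ small, $C_3$ large, and then $C_1$ large. Constants written $C$ do not depend on these three.

> **Algorithm 1: Anchored Probing** (run by each player)
>
> **Input:** $m,n,\delta$. Set $\varepsilon=4$, $w$ uniform and $g_1=g_2=2$. Declare both players free.
>
> **Repeat:**
> 1. Estimate the slack of the anchor (Lemma 3.1).
> 2. For each player, run the line search of Lemma 3.3. It either marks an action of the opponent or declares the player free for the next epoch.
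> 3. Learn a preconditioner and a coarse model (Propositions 3.4 and 3.6).
> 4. Set $\tau=\frac1{24}\mathbf 1+\frac K{24}(e_{i}+e_{m+j})$, where $i,j$ are the marked row and column, with default value $1$. Compute the next anchor (Proposition 3.7).
> 5. Build the next links (Lemma 3.8) and halve $\varepsilon$.
>
> If both players are free, Steps 1–4 use an entrywise estimate of $A$ instead (Appendix D).

Both players break ties by the same fixed rule. If an instruction is ever ill-defined, the player plays uniformly from then on.

## 3 Last-Iterate Convergence in Matrix Games

Statements 3.1–3.8 concern one epoch that starts with the invariant and with at least one link. Each holds outside an event of probability at most $(KL)^{\mathcal O(1)}e^{-L}$.

### 3.1 Sharing Measurements through Nearly Optimal Play

**Lemma 3.1 (Common Measurements).** *Let $w'>0$ be a profile known to both players. In $\mathcal O(KL^2/\varepsilon^2)$ rounds they can obtain the same estimate of $Jw'$, distributed as an average of $B$ independent importance-weighted estimates. They play only the components of $w'$ and $2\varepsilon$-optimal strategies. They can share $K$ random signs at the same cost. A measurement at the anchor gives $\hat\sigma$ with $|\hat\sigma_i-\sigma_i|\le\sigma_i/100$ for all $i$.*

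Put $\omega_i=\sqrt{Kw_i\hat\sigma_i/\varepsilon}$. Then $\omega_i\ge1/5$ and $0.99K\le\|\omega\|^2\le1.01K$. A *control* $z=(\Delta w,\Delta g)\in\mathcal G^\perp\times\mathcal G$ moves the anchor to $(w+\Delta w,g+\Delta g)$. Define
$$(Pz)_i=\omega_i\frac{\Delta w_i}{w_i},\qquad (Qz)_i=\omega_i\frac{(J\Delta w+\Delta g)_i}{\hat\sigma_i},\qquad \Lambda=P+Q.$$
The players know $P$ but not $Q$. A *probe* at $z$ takes fresh measurements at $w+\Delta w$ and at $w$, and uses their difference in place of $J\Delta w$. It returns $\Lambda z+\xi$, where $\xi$ is centered noise. We call $z$ *safe* if $w+\Delta w\ge w/2$ and $\mathrm{EG}(w+\Delta w)\le3\varepsilon$.

**Lemma 3.2 (Safe Probes).**

*(i) The map $\Lambda$ is invertible. Both $V=P\Lambda^{-1}$ and $I-V$ have norm at most $1$. The convex set*
$$\mathcal U=\big\{u:\ Vu\ge-\omega/4,\ \ (I-V)u\ge-\omega/4,\ \ \langle\omega,u\rangle\le\|\omega\|^2/2\big\}$$
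*contains every $u$ with $\|Vu\|_\infty,\|(I-V)u\|_\infty\le1/20$. If $\Lambda z\in\mathcal U+\mathcal U$, then $z$ is safe.*

*(ii) Let $\xi_l$ be the noises of safe probes, and let $h_l$ be predictable vectors with $\sum_l\|h_l\|^2\le H^2$ for a fixed $H$. Then $|\sum_l\langle h_l,\xi_l\rangle|\le C\zeta\sqrt L\,H$. For $K$ safe probes chosen together, $\|[\xi_1\cdots\xi_K]\|\le C\zeta\sqrt{KL}$.*

**Lemma 3.3 (Line Search).** *With $\mathcal O(KL)$ safe probes, the players either certify that all pure strategies of the min-player are $\varepsilon$-optimal, or find an $\varepsilon$-optimal $\mu'$ and a marked column $j$ with $|(A^\top(\mu'-\mu))_j|\ge\sigma_{m+j}/10$. The symmetric statement holds for the max-player.*

### 3.2 Learning the Local Geometry of an Anchor

The players first find out how far they can move in each direction.

**Proposition 3.4 (Preconditioner).** *With $KL$ safe probes, the players find $R$ with $\|\Lambda R-I\|\le1/4$.*

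Feedback then turns this rough inverse into a nearly unbiased one.

**Proposition 3.5 (Solving by Doubling).** *For $u\in\mathcal U$ with $\|u\|\le8K$, a procedure $\mathrm{Solve}(u)$ uses $L$ safe probes and returns $z$ with $\Lambda z=u+d$, where*
$$d=\bar d+\sum_{l<L}M_l\xi_l,\qquad\|\bar d\|\le\zeta/K,\qquad\sum_l\|M_l\|^2\le9 .$$
*Here $\bar d$ and the matrices $M_l$ are fixed before the call. Moreover $\|Vd\|_\infty,\|(I-V)d\|_\infty\le10^{-4}$.*

In particular, the known vector $Pz=Vu+Vd$ estimates $Vu$.

**Proposition 3.6 (Coarse Model).** *With $KL$ safe probes, the players find $\hat V$ with $|\hat V_{ij}-V_{ij}|\le1/(40\sqrt K)$ for all $i,j$.*

### 3.3 High-Probability Upper Bound on the Exploitability Gap

**Proposition 3.7 (Anchor Update).** *Let $\tau>0$ and $\sum_i\tau_i=K/8$. With $\mathcal O(KL^2)$ safe probes, the players find a profile $w^+$ and $g^+\in\mathcal G$ whose slack $\sigma^+$ satisfies*
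$$g_1^++g_2^+=\frac\varepsilon2,\qquad\sigma_i^+\ge\frac{\varepsilon}{10},\qquad w_i^+\sigma_i^+\ge\frac{3\tau_i\varepsilon}{4K}\qquad(i\in[K]).\tag{3}$$

The idea is the following. Candidates $u$ for the update have $\ell_1$-norm $\mathcal O(K)$, so the coarse model predicts their effect only to within $\sqrt K$. This is too crude to locate the next anchor, but it is enough to choose candidates that become safe after division by $\mathcal O(\sqrt K)$. The division amplifies the noise by $\sqrt K$, and $\tilde{\mathcal O}(K)$ steps of exponential weights average it out.

**Lemma 3.8 (Link Renewal).** *If Lemma 3.3 returns $(\mu',j)$ and $\tau$ is chosen as in Algorithm 1, then $(\mu,\mu',\mu^+,\nu^+,j)$ is a link at accuracy $\varepsilon/2$.*

These statements restore the invariant and give the main theorem.

**Theorem 3.9 (Anytime Last-Iterate Rate).** *There is a universal constant $C_\star$ such that, for every matrix game and every $\delta\in(0,1)$, Algorithm 1 satisfies with probability at least $1-\delta$*
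$$\mathrm{EG}(\mu_t,\nu_t)\le C_\star\,\frac{K\log^2(Kt/\delta)}{\sqrt t}\qquad\text{for all }t\ge1 .$$

The theorem differs from Theorem 3.11 of Anonymous (2027) in two ways.

- The exponent improves from $1/4$ to $1/2$. A gap of $\varepsilon$ is reached and maintained after $\tilde{\mathcal O}(K^2/\varepsilon^2)$ rounds.
- Play starts from uniform strategies. There is no time offset and no game-dependent condition on the initial point.

### 3.4 Constant-Probability Lower Bound on the Exploitability Gap

We now show that the factor $K$ cannot be improved. The proof must use the fact that actions are hidden, since otherwise $\sqrt K$ suffices.

Consider Bernoulli losses and put $M=2A-\mathbf 1\mathbf 1^\top$, so that $2\ell_t-1$ has mean $M_{a_tb_t}$. In the *decoupled experiment* the same algorithm is run, but this mean is replaced by
$$\widetilde M_{a_tb_t}=(M\nu_t)_{a_t}+(M^\top\mu_t)_{b_t}-\mu_t^\top M\nu_t .$$
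This removes the interaction between the two sampled actions.

**Lemma 3.10 (Decoupling).** *Suppose $|M_{ab}|\le\bar\gamma\le1/(6mn)$. Let $E_{\min}$ and $E_{\max}$ be events determined by the respective players' seeds and histories over $T$ rounds. For every uncoupled algorithm, the probabilities of $E_{\min}\cap E_{\max}$ in the real and decoupled experiments differ by at most $C\bar\gamma mn\sqrt{1+\bar\gamma T\log K}$.*

We embed a Gaussian linear system in the game. In the decoupled experiment, nearly optimal play reveals only a limited number of matrix–vector products. The next lemma shows that these carry little information about the determinant, whereas an accurate solution of the system carries a constant amount.

**Lemma 3.11 (Smoothed Determinant).** *Let $k\ge8$, let $Z$ be a standard Gaussian $k\times k$ matrix, and put $h(W)=\mathbb E\det(W+Z)^2$. If $h(W)\le k!\,e^{k/25}$, then $\|\nabla\log h(W)\|\le6/\sqrt k$.*

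**Theorem 3.12 (Anytime Lower Bound).** *There are universal constants $c_\star,k_0>0$ with the following property. Let $k=\lfloor\min(m,n)/2\rfloor\ge k_0$ and $T\ge k^{110}$. For every uncoupled algorithm there is an $m\times n$ game with Bernoulli losses in which*
$$\mathbb P\left(\exists\,t\in(T/k^{25},T]:\ \mathrm{EG}(\mu_t,\nu_t)>\frac{c_\star k}{\sqrt{t\log k}}\right)\ge\frac1{10}.$$

Take $m=n$ and $T=k^{110}$. It follows that, for any $\alpha<1$, no uncoupled algorithm has an anytime guarantee $K^{\alpha}\,\mathrm{polylog}(Kt)/\sqrt t$ with failure probability below $1/10$. Thus Theorem 3.9 is optimal in $K$ up to logarithms. The bound also applies to extensive-form games, which include matrix games.

## 4 Conclusions

Uncoupled players can keep the gap at $\tilde{\mathcal O}(K/\sqrt t)$ in every round, and neither the exponent of $t$ nor the accompanying factor $K$ can be improved. Our algorithm needs both players to follow it, and it uses Brouwer fixed points, so we make no claim about running time. We have not extended the upper bound to extensive-form games. The optimal rate for very unbalanced games, and for horizons below a polynomial in $K$, is not determined here.

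## References

Anonymous. High-probability last-iterate convergence for adaptively regularized mirror descent in games with bandit feedback. Submission to *ICLR*, 2027.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.

E. Boursier and V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*, 2019.

M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

Y. Cai, H. Luo, C.-Y. Wei, and W. Zheng. Uncoupled and convergent learning in two-player zero-sum Markov games with bandit feedback. *NeurIPS*, 2023.

Y. Cai, H. Luo, C.-Y. Wei, and W. Zheng. From average-iterate to last-iterate convergence in games: A reduction and its applications. *NeurIPS*, 2025.

C. Fiegel, P. Ménard, T. Kozuno, M. Valko, and V. Perchet. The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. *ICML*, 2025.

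C. Fiegel, P. Ménard, T. Kozuno, M. Valko, and V. Perchet. Optimal last-iterate convergence in matrix games with bandit feedback using the log-barrier. arXiv:2604.15242, 2026.

Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.*, 1997.

U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019. arXiv:1901.09100.

S. Hait, P. Li, H. Luo, and M. Zhang. Near-optimal last-iterate convergence for zero-sum games with bandit feedback and opponent actions. arXiv:2605.09363, 2026.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

J. Liu, P. Cuff, and S. Verdú. Secret key generation with limited interaction. *IEEE Trans. Inf. Theory*, 2017.

A. Maiti, C. J. Zhang, K. Jamieson, J. H. Morgenstern, I. Panageas, and L. J. Ratliff. Efficient uncoupled learning dynamics with $\tilde O(T^{-1/4})$ last-iterate convergence in bilinear saddle-point problems over convex sets under bandit feedback. *AISTATS*, 2026.

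G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 1962.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

S. Wright. *Primal-Dual Interior-Point Methods*. SIAM, 1997.

Y. Zhang. Minimax last-iterate convergence in matrix games with observed actions. arXiv:2609.34656, 2026a.

Y. Zhang. Fast last-iterate convergence in zero-sum Markov games with bandit feedback. arXiv:2610.05968, 2026b.

## A Related Works

**Last-Iterate Convergence with Bandit Feedback.** The closest upper bounds are those of Fiegel et al. (2026) and Anonymous (2027). Zhang (2026a) makes the former explicit as $\tilde{\mathcal O}(K^2t^{-1/4})$. The bound $\tilde{\mathcal O}((K/t)^{1/5})$ of Cai et al. (2025) remains smaller than ours for $t$ below about $K^{8/3}$. Maiti et al. (2026) treat convex action sets, and Zhang (2026b) treats Markov games. With observed actions, Hait et al. (2026) and Zhang (2026a) also improve a baseline profile in epochs, the former using the log-barrier.

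**Lower Bounds.** Fiegel et al. (2025) state an $\Omega(t^{-1/(2+p)})$ lower bound on the $L^p$ norm of the gap for $p\le2$. Theorem 3.9 is a fixed-confidence statement and asserts no decay of moments. Their argument measures what a player learns about the matrix given the opponent's strategy. They remark that players could also pass bits through their choice of strategies. Our algorithm does this, and Theorem 3.12 accounts for it.

**Borrowed Techniques.** Signalling through rewards comes from multiplayer bandits (Boursier & Perchet, 2019). Our coordinates combine the primal-dual scaling of interior-point methods (Wright, 1997) with Minty's (1962) parametrization of a monotone relation. The anchor update is an approachability argument (Blackwell, 1956) run with Hedge (Freund & Schapire, 1997). Lemma 3.10 rests on an inequality of Hadar et al. (2019), which builds on Liu et al. (2017). Braverman et al. (2020) used Wishart matrices to prove lower bounds for linear systems under exact matrix–vector queries.

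## B Proof for Section 3.1: Measurements and Safe Probes

For the analysis, stop the epoch at the first decoding error or unsafe probe, and set all later noises to zero. Each safety claim below uses only earlier noises and signs. By induction, the epoch is not stopped when the stated concentration events hold.

**Proof of Lemma 3.1.** Suppose the min-player has a link, and let $D_0\le1$ be the right side of (2). To send a bit it uses three blocks of $\lceil CL/\varepsilon^2\rceil$ rounds. It plays $\mu^1,\mu^2,\mu^3$ to send $1$, and $\mu^1,\mu^1,\mu^1$ to send $0$.

The receiver plays $\nu^\circ$ and averages $\ell_t\mathbf 1\{b_t=j\}/\nu_j^\circ$ in each block. Since $\nu_j^\circ D_0^2=10^{-8}\varepsilon^2$, Bernstein's inequality makes each error smaller than $D_0/4$, except with probability $e^{-L}$. The receiver reads $1$ exactly when the three averages have range at least $D_0/2$. A linked player can thus also send privately drawn signs.

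To measure $w'$, the players play it for $B$ rounds. Each privately replaces $\ell_t$ by a Bernoulli variable with mean $\ell_t$, and reports the number of ones for each of its actions. Dividing the count for coordinate $i$ by $Bw_i'$, with a minus sign for columns, gives an unbiased estimate of $(Jw')_i$. The reports take $\mathcal O(KL)$ bits.

If one player is free, its opponent draws the free player's multinomial action counts and sends them first. The free player plays these actions in increasing order, as pure strategies. The opponent then computes and sends both reports. The reports depend only on the multiset of outcomes, so their law is unchanged.

At the anchor, $Bw_i\ge1/(20\zeta^2\varepsilon\sigma_i)$. Bernstein's inequality bounds the error in coordinate $i$ by $C\zeta\sqrt{L\varepsilon\sigma_i}+C\zeta^2L\varepsilon\sigma_i\le\sigma_i/100$. ∎

**Proof of Lemma 3.2.** (i) Since $J$ is skew-symmetric and $\Delta w\perp\Delta g$,
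$$\langle Pz,Qz\rangle=\tfrac K\varepsilon\langle\Delta w,J\Delta w+\Delta g\rangle=0.$$
Hence $\|\Lambda z\|^2=\|Pz\|^2+\|Qz\|^2$. If this vanishes, then $\Delta w=0$, and then $\Delta g=0$. Controls form a $K$-dimensional space, so $\Lambda$ is invertible and the norm bounds follow. The inclusion in $\mathcal U$ follows from $\omega_i\ge1/5$.

For $u=\Lambda z$ put $p(u)=\omega+Vu$ and $q(u)=\omega+(I-V)u$. By orthogonality,
$$\langle p,q\rangle=\|\omega\|^2+\langle\omega,u\rangle.\tag{4}$$
Let $w',\sigma'$ be the profile and slack after applying $z$, and put $q_i'=\omega_i\sigma_i'/\hat\sigma_i$. Then
$$w_i'=w_ip_i/\omega_i,\qquad |q_i'-q_i|\le\omega_i/99,\qquad w_i'\sigma_i'=\tfrac\varepsilon K\,p_iq_i'.\tag{5}$$
If $u\in\mathcal U+\mathcal U$, then $p,q\ge\omega/2$ and $\langle p,q\rangle\le2.02K$. So $w'\ge w/2$, $0\le q'\le1.03q$, and $\langle w',\sigma'\rangle\le3\varepsilon$. Now apply (1).

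(ii) The noise of a safe probe is a sum of $2B$ independent centered vectors. Before centering, each has at most two nonzero entries. We have
$$\frac{\omega_i}{\hat\sigma_iw_i}=\frac K{\varepsilon\omega_i}\le\frac{5K}\varepsilon,\qquad \frac{\omega_i^2}{\hat\sigma_i^2w_i}=\frac K{\varepsilon\hat\sigma_i}\le\frac{21K}{\varepsilon^2}.$$
Together with $w'\ge w/2$, these show that each summand has norm at most $C\zeta^2$ and that $\mathrm{Cov}(\xi)\preceq C\zeta^2I$.

Consequently $\mathbb E[e^{s\langle h,\xi\rangle}\mid\text{past}]\le e^{Cs^2\zeta^2\|h\|^2}$ whenever $|s|\|h\|\le1/(C\zeta^2)$. The exponential supermartingales with $s=\pm\sqrt L/(\zeta H)$ give the first claim.

The matrix $[\xi_1\cdots\xi_K]$ is a sum of independent centered matrices of norm at most $C\zeta^2$, and both its variance matrices have norm at most $C\zeta^2K$. The matrix Bernstein inequality (Tropp, 2012) bounds its norm by $C(\zeta\sqrt{KL}+\zeta^2L)$, except with probability $2Ke^{-L}$. ∎

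**Proof of Lemma 3.3.** For each row $a$, probe $\mu_\vartheta=\mu+\vartheta(e_a-\mu)$ for $\vartheta=2^{-L},2^{1-L},\dots,1/2$, keeping $\nu$ and $g$ fixed. By Lemma 3.2(ii), a safe probe estimates all the ratios
$$|(A^\top(\mu_\vartheta-\mu))_j|\big/\hat\sigma_{m+j}$$
to within $1/100$. Stop as soon as an estimate reaches $1/8$.

At $\vartheta=2^{-L}$ all ratios are at most $1/8$. If the search does not stop at $\vartheta$, the ratios at $2\vartheta$ are at most $0.27$. The slack at $2\vartheta$ is then nonnegative, so the gap is at most $\varepsilon$ by (1). Thus every probe is safe.

If the search stops, the current $\mu_\vartheta$ is $\varepsilon$-optimal and the stopping column has ratio at least $0.115$, as required. If it never stops, the same argument with $2\vartheta=1$ shows that every $e_a$ is $\varepsilon$-optimal. ∎

## C Proof for Section 3.2: Preconditioning and the Coarse Model

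The Hartley matrix, with entries $K^{-1/2}(\cos+\sin)(2\pi jl/K)$, is orthogonal and has entries of size at most $\sqrt{2/K}$. Multiply its rows by fresh random signs to get an orthogonal matrix $O$ with columns $o_l$.

Let $D$ be fixed before the signs are drawn, with $\|D\|\le2$. Hoeffding's inequality bounds all entries of $VDO$ and $(I-V)DO$ by $C\sqrt{L/K}$. So for $\alpha=c\sqrt{K/L}$,
$$\alpha Do_l\in\mathcal U\qquad(l\in[K]).\tag{6}$$

**Proof of Proposition 3.4.** Identify $\mathcal G^\perp\times\mathcal G$ with $\mathbb R^K$. Slacks in one block differ by at most $1$, and their minimum is at most $\varepsilon\le4$. Hence $\varepsilon/20\le\sigma_i\le5$ and $w_i\ge\varepsilon/(100K)$. One recovers $\Delta w$ from $Pz$, and then $\Delta g$ from $Qz$. It follows that $\|\Lambda\|,\|\Lambda^{-1}\|\le(8K/\varepsilon)^C\le2^{L/2}$.

Start with $R=2^{-L/2}I$, and write $D=\Lambda R$. Then $\|D\|\le1$ and $\|D^{-1}\|\le2^L$. Repeat the following step $L$ times.

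Probe the controls $\alpha Ro_l$, which are safe by (6). Multiply the matrix of answers by $O^\top/\alpha$. The result is $\hat D=D+E$ with $\|E\|\le C\zeta L\le1/32$. Let $\tilde D$ be $\hat D$ with its singular values below $1/8$ raised to $1/8$. Replace $R$ by $R\tilde D^{-1}$.

The new matrix $D^+=D\tilde D^{-1}$ satisfies $\|D^+\|\le\|\hat D\tilde D^{-1}\|+8\|E\|\le5/4$. Since $\|\tilde D-D\|\le1/4$, it also satisfies
$$\|(D^+)^{-1}\|=\|\tilde DD^{-1}\|\le1+\|D^{-1}\|/4.$$
Before the last step we therefore have $\|D^{-1}\|\le2$. In that step $\tilde D=\hat D$, and $\|D^+-I\|=\|E\hat D^{-1}\|\le1/4$. ∎

**Proof of Proposition 3.5.** Put $u_l=2^{l-L}u\in\mathcal U$ and $z_0=0$. For $l=0,\dots,L-1$, probe $z_l$ and set
$$z_{l+1}=2z_l+2R\big(u_l-(\Lambda z_l+\xi_l)\big).$$
Return $z_L$. Let $S=2(I-\Lambda R)$, so $\|S\|\le1/2$. The errors $d_l=\Lambda z_l-u_l$ satisfy $d_{l+1}=Sd_l-2\Lambda R\xi_l$. Therefore
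$$d_l=-2^{-L}S^lu-2\sum_{j<l}S^{l-1-j}\Lambda R\,\xi_j .$$
The first term has norm at most $8K2^{-L}\le\zeta/K$. The squared norms of the noise coefficients sum to at most $(5/2)^2\cdot4/3<9$.

By Lemma 3.2(ii), all coordinates of $Vd_l$ and $(I-V)d_l$ are at most $C\zeta\sqrt L\le10^{-4}$ in size. So $d_l\in\mathcal U$, and $z_l$ is safe. ∎

**Proof of Proposition 3.6.** Call $z^{(l)}=\mathrm{Solve}(\alpha o_l)$ for $l\in[K]$, which (6) permits. Set $\hat V=\alpha^{-1}\sum_lPz^{(l)}o_l^\top$. Then
$$(\hat V-V)_{ij}=\alpha^{-1}\sum_l(Vd^{(l)})_i\,O_{jl}.$$
Since $\sum_lO_{jl}^2=1$, Lemma 3.2(ii) and the bound on $\bar d$ show that this is at most $C\zeta L/\sqrt K\le1/(40\sqrt K)$ in size. ∎

## D Proof for Section 3.3: The Anchor Update and the Upper Bound

**Proof of Proposition 3.7.** We look for $u$ with $p_i(u)q_i(u)\ge\tau_i$, up to a small error. The proof has four steps.

*Step 1: Linear constraints and a response to them.* Let $\Theta\subset[0,1]$ be a uniform grid of mesh $c/K$ containing $0$ and $1$, and let $\mathcal I=[K]\times\Theta$. For $\kappa=(i,\theta)\in\mathcal I$ define the affine function
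$$r_\kappa(u)=\frac{\theta p_i(u)+(1-\theta)q_i(u)-2\sqrt{\tau_i\theta(1-\theta)}}{\omega_i}.$$
Put $Z=\|\omega\|^2+K/8$. For a distribution $\pi$ on $\mathcal I$, set
$$x_i=\frac Z{\omega_i}\sum_\theta\theta\,\pi_{i,\theta},\qquad y_i=\frac Z{\omega_i}\sum_\theta(1-\theta)\pi_{i,\theta},\qquad u(\pi)=x+y-2\omega .$$
Then $\|u(\pi)\|_1\le8K$ and $\langle\omega,u(\pi)\rangle=K/8-\|\omega\|^2<0$. By (4), $\langle p,q\rangle=\sum_i\tau_i$ at $u(\pi)$.

At this point $p+q=x+y$, so $\langle p-y,q-x\rangle=-\|p-y\|^2\le0$. Expanding gives
$$\langle x,p\rangle+\langle y,q\rangle\ \ge\ \sum_i(\tau_i+x_iy_i)\ \ge\ 2\sum_i\sqrt{\tau_ix_iy_i}.$$
By Cauchy–Schwarz, $\sqrt{x_iy_i}\ge\frac Z{\omega_i}\sum_\theta\pi_{i,\theta}\sqrt{\theta(1-\theta)}$. Hence
$$\langle\pi,r(u(\pi))\rangle\ge0\qquad\text{for every }\pi.\tag{7}$$

*Step 2: A response that can be probed.* Put $\rho=\sqrt K$, and define $\hat r$ as $r$ with $\hat V$ in place of $V$. Proposition 3.6 gives $|\hat r_\kappa-r_\kappa|\le\rho$ at every $u(\pi)$.

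Fix a positive distribution $h$ on $\mathcal I$. Evaluating $\hat r$ at $u(\pi)$, define
$$\chi_\kappa=\min\{1,(2-\hat r_\kappa/\rho)_+\},\qquad\psi_\kappa=(-\hat r_\kappa-2\rho)_+,\qquad\varphi=\big(3\rho+\min_\kappa\hat r_\kappa\big)_+ .$$
The identity $\sum_i\omega_i^2(\hat r_{i,0}+\hat r_{i,1})=Z\le2\|\omega\|^2$ shows that some $\hat r_\kappa\le1$, so $\chi\ne0$. Also, $\varphi=0$ implies $\psi\neq0$. Thus the nonnegative vector $(\varphi h_\kappa\chi_\kappa+\psi_\kappa)_\kappa$ never vanishes.

Normalizing this vector defines a continuous map of $\pi$ that both players know. Take a Brouwer fixed point $\pi$. By (7),
$$\varphi\sum_\kappa h_\kappa\chi_\kappa r_\kappa\ \ge\ -\langle\psi,r\rangle\ \ge\ \rho\|\psi\|_1,$$
where we used that $\psi_\kappa>0$ implies $r_\kappa<-\rho$. This excludes $\varphi=0$. Note also that $\chi_\kappa<1$ implies $r_\kappa>0$, and that $\chi_\kappa>0$ implies $r_\kappa<3\rho$. We obtain
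$$r_\kappa\ge-4\rho,\qquad\sum_\kappa h_\kappa\chi_\kappa r_\kappa\ge0,\qquad\chi_\kappa r_\kappa\le r_\kappa,\qquad|\chi_\kappa r_\kappa|\le4\rho.\tag{8}$$
Taking $\theta\in\{0,1\}$ in the first inequality gives $Vu,(I-V)u\ge-5\rho\,\omega$. So $u(\pi)/(20\rho)\in\mathcal U$.

*Step 3: Averaging.* Run Hedge on $\mathcal I$ for $N$ steps. Given its distribution $h^s$, let $u^s,\chi^s$ come from Step 2, and call $z^s=\mathrm{Solve}(u^s/(20\rho))$. Define $\tilde r^s$ as $r(u^s)$ with $20\rho Pz^s$ in place of $Vu^s$. Then
$$\tilde r^s_\kappa-r_\kappa(u^s)=20\rho\,(2\theta-1)(Vd^s)_i/\omega_i,$$
which is at most $\rho$ in size. Give Hedge the losses $\chi^s_\kappa\tilde r^s_\kappa\in[-5\rho,5\rho]$. With the usual step size, its regret is at most $C\rho\sqrt{N\log|\mathcal I|}$.

Both $h^s$ and $\chi^s$ are fixed before the call. By Proposition 3.5 and Lemma 3.2(ii), replacing $\tilde r^s$ by $r(u^s)$ changes the total loss of Hedge, and of each $\kappa$, by at most $C\zeta\rho\sqrt{NL}+C\zeta N$. For $\bar u=\frac1N\sum_su^s$, (8) now gives
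$$r_\kappa(\bar u)\ge\frac1N\sum_s\chi^s_\kappa r_\kappa(u^s)\ge-C\rho\sqrt{L/N}-C\zeta\ge-\frac1{100}.$$

We have $|p_i(\bar u)-q_i(\bar u)|\le16K$ and $\tau_i\le K$, and $\sqrt{\theta(1-\theta)}$ is $\frac12$-Hölder. So the grid is fine enough that $r_{i,\theta}(\bar u)\ge-1/50$ for all $\theta\in[0,1]$.

Put $p^*=p(\bar u)+\omega/50$ and $q^*=q(\bar u)+\omega/50$. Then $\theta p_i^*+(1-\theta)q_i^*\ge2\sqrt{\tau_i\theta(1-\theta)}$ for all $\theta$. The endpoints give $p^*,q^*\ge0$. Dividing by $\sqrt{\theta(1-\theta)}$ and minimizing over $\theta$ gives $p_i^*q_i^*\ge\tau_i$.

*Step 4: The new anchor.* Since $p^*,q^*\ge0$, we have $\bar u/8\in\mathcal U$. Apply the control $z=7\,\mathrm{Solve}(\bar u/8)$, so that $\Lambda z=\frac78\bar u+7d$. The coordinates of $7Vd$ and $7(I-V)d$ are at most $\omega_i/100$ in size.

Let $p,q,q'$ be as in (5) for this control. Since $\frac18-\frac7{400}-\frac1{100}-\frac1{99}>0$, we get $p\ge\frac78p^*$ and $q,q'\ge\frac78q^*$. The new profile and slack are therefore positive, and their coordinatewise products are at least $3\tau_i\varepsilon/(4K)$.

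By (4), $\langle p,q\rangle\le(\frac18+\frac1{50})\|\omega\|^2+\frac7{64}K\le0.26K$. Also $\langle\omega,p\rangle\le\langle\omega,p+q\rangle=\|\omega\|^2+\langle p,q\rangle$. Thus $\langle p,q'\rangle\le0.28K$, which means that the new $g_1+g_2$ is at most $0.28\varepsilon$.

Raise $g_1$ and $g_2$ equally until their sum is $\varepsilon/2$. Every slack grows by at least $\varepsilon/10$, and (3) follows. ∎

**Proof of Lemma 3.8.** All four strategies are $\varepsilon$-optimal. Let $D$ be the range of $(A^\top\mu)_j$, $(A^\top\mu')_j$ and $(A^\top\mu^+)_j$. Lemma 3.3 gives $\sigma_{m+j}\le10D$, and hence $\varepsilon\le200D$. By (1), $g_2^+\le g_2+\varepsilon$. Therefore
$$\sigma^+_{m+j}\le\sigma_{m+j}+\varepsilon+D\le211D .$$
Since $\tau_{m+j}\ge K/24$, (3) gives $\nu_j^+(\sigma_{m+j}^+)^2\ge\varepsilon^2/320$. So $D\sqrt{\nu_j^+}\ge\varepsilon/3800$, which implies (2) at accuracy $\varepsilon/2$. ∎

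**Proof of Theorem 3.9.** The initial slack is at least $1$ in every coordinate, so the invariant holds for $\varepsilon=4$. If a link exists, the statements above restore the invariant at $\varepsilon/2$. Indeed $\tau_i\ge1/24$, so (3) describes an $(\varepsilon/2)$-anchor.

Suppose instead that both players are free. They play each cell $\lceil CL/\varepsilon^2\rceil$ times in a fixed order. Both obtain the same estimate $\hat A$, with entrywise error at most $10^{-4}\varepsilon$. This gives $\hat\sigma$ and the ratios in Lemma 3.3 to the accuracy used there.

They then take as $w^+$ the saddle point of
$$\mu^\top\hat A\nu-\frac\varepsilon K\sum_i\tau_i\log\mu_i+\frac\varepsilon K\sum_j\tau_{m+j}\log\nu_j .$$
Its optimality conditions say that $w_i^+(\hat Jw^++g')_i=\tau_i\varepsilon/K$ for some $g'\in\mathcal G$, where $\hat J$ is built from $\hat A$. Hence $g'_1+g'_2=\varepsilon/8$. Raising both values by $3\varepsilon/16$ gives (3) for the true matrix, and Lemma 3.8 applies unchanged.

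For large $C_1$, an epoch fails with probability at most $\varepsilon\delta/8$. These probabilities sum to $\delta$. In a successful epoch, every strategy played is $3\varepsilon$-optimal, so the gap is at most $6\varepsilon$.

An epoch uses $\mathcal O(KL^2)$ probes of $\mathcal O(KL^2/\varepsilon^2)$ rounds each. If round $t$ lies in the epoch of accuracy $\varepsilon$, summing over this and all earlier epochs gives $t=\mathcal O(K^2L^4/\varepsilon^2)$. If $\varepsilon\le1/t$, the claim is immediate. Otherwise $L=\mathcal O(\log(Kt/\delta))$, and solving for $\varepsilon$ proves it. ∎

## E Proof for Section 3.4: The Lower Bound

### E.1 Decoupling

We use the following result (Hadar et al., 2019, inequality (10), from their Theorems 4 and 5). Two parties hold sign sequences $(X_t)$ and $(Y_t)$, where the pairs are i.i.d. with uniform marginals and correlation $\varrho$. They run an interactive protocol with private coins and a transcript $\Pi$ of at most $b$ bits. Then the laws of $\Pi$ under correlations $\varrho$ and $0$ satisfy
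$$D_{\mathrm{KL}}(P_\Pi^\varrho\,\|\,P_\Pi^0)\le\varrho^2b.\tag{9}$$

**Proof of Lemma 3.10.** We simulate play by a protocol in which the seeds are public coins. Write $o=2\ell_t-1$. A public coin makes each round a talking round with probability $p=3\bar\gamma$, and a silent round otherwise.

In a talking round, the players announce independent samples $a,a'\sim\mu_t$ and $b,b'\sim\nu_t$. The actions are $a,b$. The sign $o$ is generated from public coins with mean $(M_{ab'}+M_{a'b}-M_{a'b'})/p$.

In a silent round, $o$ is a public uniform sign. Public coins also choose a uniform cell $(i,j)$ and a sign $s$ with mean $M_{ij}/\bar\gamma$. The players privately draw their actions with probabilities
$$\mu_t(a)\big[1+X_t(\mathbf 1\{a=i\}-\mu_t(i))\big],\qquad\nu_t(b)\big[1+osY_t(\mathbf 1\{b=j\}-\nu_t(j))\big].$$

Note that $(e_a-\mu_t)^\top M(e_b-\nu_t)=M_{ab}-\widetilde M_{ab}$. So, given the past, the outcome $(a,b,o)$ has probability
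$$\frac{\mu_t(a)\nu_t(b)}2\left[1+o\widetilde M_{ab}+\frac{(1-p)\varrho}{\bar\gamma mn}\,o\,(M_{ab}-\widetilde M_{ab})\right].$$
The choice $\varrho=\bar\gamma mn/(1-p)$ gives the real experiment, and $\varrho=0$ gives the decoupled one.

Finally, let each player announce whether its event occurred. Given the public coins, the transcript length is fixed, and its mean is $\mathcal O(1+\bar\gamma T\log K)$. Apply (9) conditionally on these coins, average, and use Pinsker's inequality. ∎

### E.2 Gaussian Determinants

**Proof of Lemma 3.11.** Expand $\det(W+Z)$ into products of complementary minors of $W$ and $Z$. Distinct minors of $Z$ are orthogonal, and a minor of size $k-j$ has second moment $(k-j)!$. Let $\mathsf e_j$ be the $j$th elementary symmetric polynomial in the eigenvalues of $W^\top W$. By Cauchy–Binet,
$$h(W)=\sum_j(k-j)!\,\mathsf e_j=\int_0^\infty e^{-x}\det(xI+W^\top W)\,dx .$$
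Jensen's inequality for the Gamma law with mean $k+1$ gives $h(W)\ge k!\det(I+W^\top W/(k+1))$. Each eigenvalue above $k/8$ contributes at least $1/10$ to the logarithm of this determinant. By the hypothesis, at least $k/2$ eigenvalues are therefore at most $k/8$.

Let $x$ have density proportional to the integrand. On $(0,k/8]$ its logarithmic derivative is $\mathrm{tr}(xI+W^\top W)^{-1}-1\ge0$. So $x$ stochastically dominates the uniform law on this interval. Since $\|2W(xI+W^\top W)^{-1}\|\le x^{-1/2}$,
$$\|\nabla\log h(W)\|=\big\|\mathbb E\,2W(xI+W^\top W)^{-1}\big\|\le\mathbb E\,x^{-1/2}\le2\sqrt{8/k}\le 6/\sqrt k.\qquad∎$$

Put $f(G)=\det(G)^2/k!$. We use Gaussian hypercontractivity (Janson, 1997, Chapter 5) in two forms. First, a polynomial $F$ of degree at most $k$ satisfies $\|F\|_q\le(q-1)^{k/2}\|F\|_2$ for $q\ge2$. Second, the Hermite components $f_j$ of $f$ satisfy $\sum_js^j\|f_j\|_2^2\le\|f\|_{1+s}^2$ for $s\in[0,1]$. Under any Gaussian law for $G$, these give
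$$\|f\|_{1+1/k}\le e^2\,\mathbb Ef,\qquad\sum_jk^{-j}\|f_j\|_2^2\le e^4(\mathbb Ef)^2.\tag{10}$$

Covariances and precisions below are operators on $\mathbb R^{k\times k}$. An *observation with precision* $\mathsf C\succeq0$ is $\mathsf C^{1/2}G$ plus independent standard Gaussian noise. It adds $\mathsf C$ to the precision of a Gaussian posterior. Write $\nabla=\mathbb E[f(G)(G-\mathbb EG)]$.

**Lemma E.1 (One Observation).** *Let $G$ be Gaussian with covariance $\Sigma$, and let $O$ be an observation with precision $\mathsf C$. If $s=\|\Sigma^{1/2}\mathsf C\Sigma^{1/2}\|\le1/k$, then*
$$\mathrm{Var}\big(\mathbb E[f\mid O]\big)\le\langle\nabla,\mathsf C\nabla\rangle+e^4k^2s^2(\mathbb Ef)^2 .$$

*Proof.* Whiten $G$ and diagonalize $\Sigma^{1/2}\mathsf C\Sigma^{1/2}$, with eigenvalues $s_i$. Conditioning on $O$ keeps the Hermite polynomials orthogonal, and multiplies the squared norm of the one with multi-index $\alpha$ by $\prod_i(s_i/(1+s_i))^{\alpha_i}$. Degree one contributes at most $\langle\nabla,\mathsf C\nabla\rangle$. Higher degrees contribute at most $\sum_{j\ge2}s^j\|f_j\|_2^2$, and (10) applies. ∎

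**Lemma E.2 (Nearly Product Posteriors).** *Let $k$ be large and $X,Y\succeq I$, with $\psi=\log\det X+\log\det Y\le k/50$. Let $G$ be Gaussian with precision $\mathsf K+\mathsf N$, where $\mathsf K(H)=XHY$ and $\|\mathsf N\|\le k^{-5}$. If $\mathbb Ef\le1.1$, then $\|X^{1/2}\nabla Y^{1/2}\|\le C/\sqrt k$.*

*Proof.* Put $Z=X^{1/2}(G-\mathbb EG)Y^{1/2}$ and $W=X^{1/2}(\mathbb EG)Y^{1/2}$. We must bound $\mathbb E[fZ]$.

Let $\mathbb E'$ refer to the Gaussian law with the same mean and precision $\mathsf K$. Under it $Z$ is standard. Hence $\mathbb E'f=e^{-\psi}h(W)/k!$, and integration by parts gives $\mathbb E'[fZ]=(\mathbb E'f)\,\nabla\log h(W)$.

The density $r$ of the true law with respect to this one satisfies $|\log r|\le k^{-5}(k^2+\|Z\|_F^2)$. In $L^{3(k+1)}$ of the primed law, the variables $|\log r|$, $e^{|\log r|}$ and $1+\|Z\|_F$ have norms $\mathcal O(k^{-3})$, $\mathcal O(1)$ and $\mathcal O(k)$. Using $|r-1|\le|\log r|e^{|\log r|}$, Hölder's inequality and (10), we get
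$$\mathbb E'\big[f\,|r-1|\,(1+\|Z\|_F)\big]\le Ck^{-2}\,\mathbb E'f .$$
Thus $\mathbb E'f\le2$ and $\|\mathbb E[fZ]-\mathbb E'[fZ]\|\le Ck^{-2}$. In particular $h(W)\le k!\,e^{k/25}$, and Lemma 3.11 finishes the proof. ∎

### E.3 Proof of Theorem 3.12

We may assume $m=n=2k$. Additional actions can be made copies of existing ones, and the choice among copies can be absorbed into the seeds. All $o(1)$ terms are for $k\to\infty$, uniformly in $T$ and the algorithm. Set
$$\gamma=\frac{k^{16}}{\sqrt T},\qquad\lambda=\frac{k^8}{\sqrt T},\qquad\beta=\frac1{2k^3},\qquad t_0=\frac T{k^{25}},\qquad\varepsilon_t=\frac{c_\star k}{\sqrt{t\log k}} .$$
For $c_\star\le1$ and $t>t_0$, these satisfy
$$\varepsilon_t\le\gamma k^{-5/2},\quad\varepsilon_T\le\lambda k^{-7},\quad\lambda^2t_0=k^{-9},\quad\gamma^3T\le k^{-7},\quad\lambda^4T\le k^{-78},\quad\sum_{t_0<t\le T}\varepsilon_t^2\le26c_\star^2k^2.\tag{11}$$
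Suppose, for a contradiction, that in every Bernoulli game the algorithm has $\mathrm{EG}(\mu_t,\nu_t)\le\varepsilon_t$ for all $t\in(t_0,T]$ with probability at least $0.9$.

**Step 1: The games.** Each player's actions are pairs $(i,s)\in[k]\times\{\pm1\}$. For $G\in\mathbb R^{k\times k}$ define
$$M_{(i,s),(j,s')}=\gamma\mathbf 1\{i=j\}+\lambda s\big(s'G_{ij}-\beta\mathbf 1\{i=1\}\big).$$
Call $G$ *regular* if $\|G\|_F,\|G^{-1}\|_F\le k^2$. In that case $|M_{ab}|\le2\gamma$, so $M$ defines a Bernoulli game.

Let $\phi(i,s)=se_i$, $u=\mathbb E_\mu\phi$ and $v=\mathbb E_\nu\phi$, and let $\bar\mu,\bar\nu$ be the marginals on $[k]$. A pair $(\bar\mu,u)$ comes from a strategy exactly when $|u_i|\le\bar\mu_i$, and likewise for $(\bar\nu,v)$. We have
$$\mu^\top M\nu=\gamma\langle\bar\mu,\bar\nu\rangle+\lambda u^\top(Gv-\beta e_1).$$
For regular $G$, the vector $v^*=\beta G^{-1}e_1$ has $\|v^*\|_\infty\le1/(2k)$. Uniform marginals with $u=0$ and $v=v^*$ form an equilibrium, and $M$ has value $\gamma/k$.

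A gap of at most $\varepsilon_t$ in $A$ is a gap of at most $2\varepsilon_t$ in $M$. Consider the following responses.

- A point-mass marginal with zero signed part gives $\bar\mu_{t,j}\le1/k+(2\varepsilon_t+\lambda\beta)/\gamma$ and $\bar\nu_{t,i}\ge1/k-2\varepsilon_t/\gamma$.
- A uniform marginal with $v=v^*+\mathrm{sign}(G^\top u_t)/(2k)$ gives $\lambda\|G^\top u_t\|_1\le4k\varepsilon_t$.
- A uniform marginal with $u=-\mathrm{sign}(Gv_t-\beta e_1)/k$ gives $\lambda\|Gv_t-\beta e_1\|_1\le2k\varepsilon_t$.

So with probability at least $0.9$, for all $t\in(t_0,T]$,
$$\|\bar\mu_t\|_\infty,\ \|\bar\nu_t\|_\infty\le\frac2k,\qquad\|G^\top u_t\|_1,\ \|Gv_t-\beta e_1\|_1\le\frac{4k\varepsilon_t}\lambda.\tag{12}$$
For fixed $G$, this event is the intersection of one event for each player.

**Step 2: A Gaussian experiment.** Modify the decoupled experiment as follows. Draw $O_t=\sqrt{\pi/2}\,\widetilde M_{a_tb_t}+\mathcal N(0,1)$ and put $\ell_t=\mathbf 1\{O_t>0\}$. This experiment is defined for every $G$.

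For regular $G$, the modification changes the probability of $\ell_t=1$ by $\mathcal O(\gamma^3)$ per round. By Lemma 3.10 and (11), event (12) still has probability at least $0.9-o(1)$. We work in this experiment from now on.

Up to a term that does not involve $G$, we have $\widetilde M_{a_tb_t}=\lambda\langle E_t,G\rangle$, where
$$E_t=\phi(a_t)v_t^\top+u_t\phi(b_t)^\top-u_tv_t^\top$$
has nuclear norm at most $3$. For an observer who sees both players, $O_t$ is thus an observation with precision $\mathsf D_t=\frac\pi2\lambda^2E_t\otimes E_t$.

Let $\bar{\mathsf D}_t$ be the average of $\mathsf D_t$ over the two independent actions, and put $\eta=\pi\lambda^2/k$. If both marginals are at most $2/k$, then for every matrix $H$,
$$\langle H,\bar{\mathsf D}_tH\rangle\le\tfrac\pi2\lambda^2\Big(\mathbb E(\phi(a_t)^\top Hv_t)^2+\mathbb E(u_t^\top H\phi(b_t))^2\Big)\le\eta\big(\|Hv_t\|^2+\|H^\top u_t\|^2\big).\tag{13}$$

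**Step 3: Two priors.** Under $\mathbb P_0$, let $G$ be standard Gaussian. Under $\mathbb P_1$, let it have density $f$ with respect to that law.

The number $d=1/\|G^{-1}e_1\|$ is the distance from the first row of $G$ to the span of the other rows. Under $\mathbb P_0$ it has law $\chi_1$ and is independent of those rows. Since $|\det G|$ is $d$ times their volume, $d$ has law $\chi_3$ under $\mathbb P_1$.

The same holds for the other columns of $G^{-1}$. Moreover $\|G\|_F^2$ is chi-squared with $k^2$ or $k^2+2k$ degrees of freedom. So $G$ is regular with probability $1-o(1)$ under both priors.

Let $\mathcal S$ be the event that $G$ is regular and (12) holds, and let $\mathcal E=\{\|v_T\|\ge\beta\}$. On $\mathcal S$ we have $\|v_T-v^*\|\le4k^{-4}$, so $|\,\|v_T\|/\beta-1/d\,|\le8/k$. Since $\mathbb P(\chi_1\le1)>0.68$ and $\mathbb P(\chi_3\le1)<0.2$,
$$\mathbb P_0(\mathcal E\cap\mathcal S)\ge0.58-o(1),\qquad\mathbb P_1(\mathcal E)\le0.3+o(1).\tag{14}$$
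It remains to show that the observer cannot distinguish the priors this well.

**Step 4: Extra observations.** We give the observer additional observations, which do not affect play. Let $\mathcal H_t$ contain the seeds, actions and all observations before round $t$. The martingale $L_t=\mathbb E_0[f\mid\mathcal H_t]$ is the likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$ on $\mathcal H_t$. Put
$$X_t=I+\eta\sum_{t_0<s<t}u_su_s^\top,\qquad Y_t=I+\eta\sum_{t_0<s<t}v_sv_s^\top,\qquad\mathsf K_t(H)=X_tHY_t .$$
Under $\mathbb P_0$, the posterior of $G$ given $\mathcal H_t$ is Gaussian. Write its precision as $\mathsf K_t+\mathsf N_t$. Let $\mathcal T$ be the first $t\le T$ at which one of the following fails, and let $\mathcal T=\infty$ if none does.

- (a) $\|\mathsf N_t\|\le k^{-5}$.
- (b) If $t>t_0$, both marginals are at most $2/k$, and $u_t^\top X_t^{-1}u_t,\ v_t^\top Y_t^{-1}v_t\le(20\varepsilon_t/\lambda)^2$.
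- (c) $|L_t-1|\le1/10$.

In each round $t_0<t<\mathcal T$, the observer receives an extra observation with precision $\mathsf K_{t+1}-\mathsf K_t-\bar{\mathsf D}_t$. This operator is positive semidefinite by (13), because $X_t,Y_t\succeq I$.

By (b), the matrix determinant lemma and (11), for $t\le\min(\mathcal T,T)$ and small $c_\star$,
$$\log\det X_t+\log\det Y_t\le\frac{800\pi}k\sum_{t_0<s\le T}\varepsilon_s^2\le\frac k{50}.\tag{15}$$

**Step 5: Stopping is unlikely.** We treat the three conditions in turn.

*Condition (a).* Up to time $\mathcal T$, the operator $\mathsf N_t$ is the sum of two parts. The first is the sum of the $\mathsf D_s$ from rounds $s\le t_0$, which has norm $\mathcal O(k^{-9})$. The second is a martingale with increments $\mathsf D_s-\bar{\mathsf D}_s$ of Hilbert–Schmidt norm $\mathcal O(\lambda^2)$. By Doob's inequality, (a) fails at $\mathcal T$ with probability $\mathcal O(k^{10}\lambda^4T)=o(1)$.

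*Condition (b).* Suppose $\mathcal T=t$, (a) holds and (b) fails. A marginal above $2/k$ excludes $\mathcal S$. Otherwise, suppose that $s^2=v_t^\top Y_t^{-1}v_t>(20\varepsilon_t/\lambda)^2$. The case of $u_t$ is the same, with $G^\top u_t$ in place of $Gv_t-\beta e_1$.

Given $\mathcal H_t$, the vector $Gv_t-\beta e_1$ is Gaussian with covariance between $\frac12s^2X_t^{-1}$ and $2s^2I$. Using $1/x\ge1-\log x$ and (15), its expected $\ell_1$-norm is at least
$$\frac s{\sqrt\pi}\sum_i\sqrt{(X_t^{-1})_{ii}}\ \ge\ \frac s{\sqrt\pi}\,\mathrm{tr}X_t^{-1}\ \ge\ \frac s{\sqrt\pi}\big(k-\log\det X_t\big)\ \ge\ \frac{sk}2 .$$
By the Gaussian Poincaré inequality, the variance of this norm is at most $2s^2k$. On $\mathcal S$ the norm is below $sk/5$. So $\mathcal S$ has conditional probability $\mathcal O(1/k)$.

*Condition (c).* Let $t<\mathcal T$, and let $\nabla_t$ be the matrix $\nabla$ for the posterior given $\mathcal H_t$. By Lemma E.2, the matrix $\Gamma=X_t^{1/2}\nabla_tY_t^{1/2}$ has norm at most $C/\sqrt k$.

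Revealing the actions does not change the posterior. Apply Lemma E.1 given the actions, and then average over them. Its parameter $s$ is $\mathcal O(\lambda^2)$, because $\|\mathsf D_t\|=\mathcal O(\lambda^2)$ and $\mathsf K_{t+1}\preceq(1+\eta)^2\mathsf K_t$. So its second term is $\mathcal O(k^2\lambda^4)$.

For $t\le t_0$, its first term is $\mathcal O(\lambda^2)$. For $t>t_0$, the average precision of the round is $\mathsf K_{t+1}-\mathsf K_t$. Put $\tilde u=\sqrt\eta X_t^{-1/2}u_t$ and $\tilde v=\sqrt\eta Y_t^{-1/2}v_t$. By (b), the averaged first term is
$$\|\Gamma^\top\tilde u\|^2+\|\Gamma\tilde v\|^2+(\tilde u^\top\Gamma\tilde v)^2\le\frac Ck\big(\|\tilde u\|^2+\|\tilde v\|^2\big)\le\frac{C\varepsilon_t^2}{k^2}.$$
Summing over rounds and using (11) gives $\mathbb E_0(L_{\min(\mathcal T,T)}-1)^2\le Cc_\star^2+o(1)$. By Chebyshev's inequality, (c) fails at $\mathcal T$ with probability at most $Cc_\star^2+o(1)$.

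**Step 6: The contradiction.** For small $c_\star$ and large $k$, Step 5 gives $\mathbb P_0(\mathcal S\cap\{\mathcal T\le T\})\le0.05$. The event $\mathcal E$ is determined by $\mathcal H_T$, and $L_T\ge0.9$ when $\mathcal T=\infty$. Hence
$$\mathbb P_1(\mathcal E)=\mathbb E_0[L_T\mathbf 1_{\mathcal E}]\ge0.9\,\big(0.58-0.05-o(1)\big)>0.45 .$$
This contradicts (14). ∎
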